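# Optimal Acceleration of Primal-Dual Methods by Variable Preconditioners and Simple Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-Dual Hybrid Gradient (PDHG) and the Alternating Direction Method of Multipliers (ADMM) are commonly accelerated by taking their proximal steps in metrics given by preconditioning matrices. We determine how far this can go when the matrices may be dense and may change at every iteration.

Measure the primal variable in the $\ell_p$ norm of $n$ Euclidean blocks, measure the dual variable in the dual norm, and put $\theta=|1/2-1/p|$. If the matrices are chosen in advance, the best primal-dual gap that $N$ iterations can guarantee for all block sizes is of order $n^\theta/N$. If they may depend on the iterates, it is of order $\max\{1,n/N\}^\theta/N$, up to a logarithm when $p\in\{1,\infty\}$. An explicit reweighting rule attains this rate for arbitrary closed convex functions.

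Our lower bound also shows that about $n^{1/3}$ weighted least-squares solves for $\ell_1$ and $\ell_\infty$ regression, and the corresponding known counts for every other $p$, are necessary for deterministic black-box methods.

## 1. Introduction

This paper is about the problem
$$\operatorname*{minimize}_x\ f(x)+g(Ax) \tag{1.1}$$
and its saddle-point form
$$\min_x\max_z\ \varphi(x,z):=f(x)+\langle Ax,z\rangle-g^*(z). \tag{1.2}$$
Here $f$ and $g$ are proper closed convex functions, $A$ is a matrix, and $g^*$ is the conjugate of $g$.

Preconditioned PDHG (PrePDHG) takes proximal steps on $f$ and $g^*$ in the metrics of two matrices $M_1$ and $M_2$. When it starts at the origin, its averaged iterates satisfy
$$\varphi(X^N,z)-\varphi(x,Z^N)\le\frac{\|(x,z)\|_{\tilde M}^2}{2N},\qquad\text{provided}\quad \tilde M=\begin{pmatrix}M_1&-A^T\\-A&M_2\end{pmatrix}\succeq0; \tag{1.3}$$
see [3] and [12, Theorem 3.2]. Liu, Xu, and Yin [12] proposed selecting preconditioners by minimizing this bound. They showed that $M_2=AM_1^{-1}A^T$ is the best partner of a given $M_1$, and they listed the search for better pairs as their first open question.

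An upper bound for one algorithm does not reveal the limits of preconditioning. We therefore ask for the best rate of *any* method built from preconditioned proximal steps, with no restriction on the matrices.

### 1.1. Background

Fixed diagonal preconditioners for PDHG appear in [18], and fixed non-diagonal ones in [12]. Classical variable-metric theory [6] proves convergence when the changes of metric are suitably controlled, but does not show that changing it helps. Recent work learns the metric, with convergence guarantees [20] or asymptotically improved rates [22].

Lower bounds are available for first-order oracles [15, 17], for Euclidean proximal oracles [21], and for communication rounds of span-type methods [13]. Their proofs use rotation invariance or span assumptions. A freely chosen dense matrix respects neither.

Changing the metric is known to help in one special case: minimizing a norm over an affine subspace of $\mathbb R^n$. There, a preconditioned proximal step is a weighted least-squares solve. Christiano et al. [4] reduced the number of solves for approximate maximum flow from about $n^{1/2}$ to about $n^{1/3}$. The dependence on accuracy was improved in [2, 9], and [1] obtained about $n^{|p-2|/(2p+|p-2|)}$ solves for the $\ell_p$ norm. The lower bound in [2] concerns a different oracle, which minimizes over a small ball. We know of no published proof that these exponents are necessary for weighted least-squares solves.

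### 1.2. Contributions

We prove matching upper and lower bounds for both rows of the following table. The rates are worst cases over the block size.

| Matrices | Optimal gap after $N$ iterations | Iterations for gap $\varepsilon$ when $p\in\{1,\infty\}$ (logarithms omitted) |
|---|---|---|
| chosen in advance | $n^\theta/N$ | $n^{1/2}\varepsilon^{-1}$ |
| chosen from the iterates | $\max\{1,n/N\}^\theta/N$ | $n^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1}$ |

First, we give a method that attains the second rate for general $f$, $g$, and $A$ (Theorem 3.2). Each iteration solves one subproblem for each function and updates $n$ weights by a formula.

Next, we show that no deterministic method does better, whatever matrices it uses, and that matrices chosen in advance cannot beat the first rate (Theorem 3.6). Thus reacting to the iterates is worth a factor of $\min\{n,N\}^\theta$.

Finally, we extend the lower bound of the second row in two directions. It holds for scalar blocks up to a logarithm (Theorem 3.7), which proves the regression exponents above optimal for deterministic black-box methods (Corollary 4.1). For large blocks, it also holds for randomized methods with bounded calls (Theorem 3.8).

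Several ingredients are borrowed. The one-step inequality of our method comes from projective splitting [8], and we accumulate residuals as in dual averaging [16]. The coupling of primal and dual variables in our potential is modeled on Sherman's regularizer [19] (see also [11]) and on the Bellman function of Nazarov and Treil [14]. Damping large steps plays the role of width reduction in [4]. The lower bounds use resisting oracles [15] and hidden random chains [21]. The new device that defeats arbitrary matrices is Lemma 3.4.

### 1.3. Organization

Section 2 fixes notation and the model of computation. Section 3 presents the method, its rate, and the lower bounds. Section 4 treats two applications, and Section 5 lists what remains open. Two longer proofs are in the appendices.

## 2. Preliminaries

We split $x\in\mathbb R^{nd}$ into blocks $x_1,\dots,x_n\in\mathbb R^d$. We write $|x_i|$ for the Euclidean norm of a block and $\|x\|_p$ for the $\ell_p$ norm of $(|x_1|,\dots,|x_n|)$. Throughout,
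$$\frac1p+\frac1q=1,\qquad p^*=\max\{p,q\},\qquad \theta=\Big|\frac12-\frac1p\Big|,\qquad \Gamma=\max\Big\{1,\frac nN\Big\}^\theta .$$
For $p\ge2$, Hölder's inequality gives
$$\|x\|_2\le n^\theta\|x\|_p,\qquad \|z\|_q\le k^\theta\|z\|_2\ \text{ if $z$ has at most $k$ nonzero blocks}. \tag{2.1}$$

For $M\succ0$, let $\|x\|_M^2=\langle x,Mx\rangle$ and
$$\operatorname{Prox}^M_f(y)=\operatorname*{argmin}_x\Big\{f(x)+\tfrac12\|x-y\|_M^2\Big\}.$$
When $f$ is the indicator $\iota_E$ of a set $E$, we call this the $M$-projection onto $E$. The generalized Moreau identity [7],
$$y=\operatorname{Prox}^M_g(y)+M^{-1}\operatorname{Prox}^{M^{-1}}_{g^*}(My),$$
shows that proximal steps on $g$ and on $g^*$ carry the same information.

Our lower bounds hold already for $A=I$ on $\mathbb R^{nd}$. Let $\mathcal P$ be the set of such problems that have a saddle point with $\|x^\star\|_p\le1$ and $\|z^\star\|_q\le1$. Define
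$$\operatorname{Gap}(X,Z)=\sup\{\varphi(X,z)-\varphi(x,Z):\ \|x\|_p\le1,\ \|z\|_q\le1\},$$
with the value $+\infty$ unless $X\in\operatorname{dom}f$ and $Z\in\operatorname{dom}g^*$. The gap is nonnegative on $\mathcal P$.

**Definition 2.1.** An *$N$-step method* makes at most $N$ calls $(M,y)\mapsto\operatorname{Prox}_f^M(y)$ and at most $N$ calls $(M,y)\mapsto\operatorname{Prox}_{g^*}^M(y)$, in any order, and then outputs $(X,Z)$. The matrices, centers, and output may be arbitrary functions of earlier answers.

The method is *preset* if, for each of the two functions, the matrix of its $t$th call is a positive multiple of a matrix $\bar M_t$ specified before the run.

Let $\mathcal E_N$ be the infimum, over deterministic $N$-step methods, of the worst gap on $\mathcal P$. Let $\mathcal E_N^{\rm pre}$ be the same infimum over preset methods. Preset methods include PrePDHG with any preconditioners, combined with any adaptive stepsize, restart, or extrapolation rule.

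Exchanging the two players in (1.2) exchanges $p$ and $q$, and preserves both the gap and these classes of methods. It therefore suffices to prove the theorems of Section 3 for $p\ge2$.

## 3. Main results

### 3.1. The reweighted primal-dual method

Fix a factorization $A=A_2^TA_1$ in which $A_1$ and $A_2$ map into $\mathbb R^{nd}$. For a diagonal matrix $W\succ0$, the pair
$$M_1=A_1^TWA_1,\qquad M_2=A_2^TW^{-1}A_2$$
satisfies $\tilde M\succeq0$. Conversely, a Gram factorization of $\tilde M$ shows that every pair allowed in (1.3) has this form with $W=I$. The choice $A_1=I$, $A_2=A^T$ gives the rule $M_2=AM_1^{-1}A^T$ of [12].

We change $W$ at every iteration. For $2\le p<\infty$ and $s,r\in\mathbb R^d$, define
$$\omega(s,r)=\big(|s|^2+(1+|r|^2)^{p-1}\big)^{\frac1{2p-2}},\qquad \phi=\frac{\omega^p-1}{q},\qquad m=3p\,\omega^{p-2}.$$
Then $\phi(0,0)=0$, and
$$\nabla_s\phi=\omega^{2-p}s,\qquad \nabla_r\phi=(p-1)\,\omega^{2-p}(1+|r|^2)^{p-2}\,r .$$

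**Algorithm 1** (Reweighted Primal-Dual method, or RePD).

**Input:** $N$ and radii $R_1,R_2>0$. Set $\alpha=3\Gamma R_1N^{-1/p}$, $\beta=2R_2N^{-1/q}$, and $s=r=0\in\mathbb R^{nd}$.

For $k=1,\dots,N$:

1. For every block, set $\hat x_i=\alpha\nabla_s\phi(s_i,r_i)$, $\ \hat z_i=\beta\nabla_r\phi(s_i,r_i)$, and $W_{ii}=\frac\beta\alpha m(s_i,r_i)I_d$.
2. Solve
$$x^k\in\operatorname*{argmin}_x\ f(x)+\langle\hat z,A_1x\rangle+\tfrac12\|A_1x-\hat x\|_W^2,$$
$$z^k\in\operatorname*{argmin}_z\ g^*(z)-\langle\hat x,A_2z\rangle+\tfrac12\|A_2z-\hat z\|_{W^{-1}}^2 .$$
3. Set $a=A_1x^k-\hat x$, $\ b=W^{-1}(A_2z^k-\hat z)$, and
$$\delta_k^2=\frac{2(\|a\|_W^2+\|b\|_W^2)}{\alpha\beta},\qquad \lambda_k=\frac6{36p+\delta_k^2}.$$
4. Update $s\leftarrow s+\lambda_kW(a-b)/\beta$ and $r\leftarrow r+\lambda_k(a+b)/\alpha$.

**Output:** $(X^N,Z^N)=\sum_k\lambda_k(x^k,z^k)/\sum_k\lambda_k$.

**Assumption 1.** The subproblems in step 2 have minimizers.

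This holds if $A_1$ and $A_2$ are injective, or if $f$ and $g^*$ have bounded domains. For $A_1=A_2=I$, RePD is an $N$-step method.

### 3.2. Convergence rate of RePD

The potential $\phi$ has two useful properties. Its curvatures in $s$ and $r$ have reciprocal upper bounds, up to a constant, and its conjugate is small.

**Lemma 3.1.** *Let $m=m(s,r)$.*

*(i) If $3p\,m|\Delta r|^2\le1$, then*
$$\phi(s+\Delta s,r+\Delta r)\le\phi(s,r)+\langle\nabla_s\phi,\Delta s\rangle+\langle\nabla_r\phi,\Delta r\rangle+\frac{3p}2\Big(\frac{|\Delta s|^2}m+m|\Delta r|^2\Big).$$

*(ii) For all $x,z\in\mathbb R^d$,*
$$\langle s,x\rangle+\langle r,z\rangle-\phi(s,r)\le\tfrac12\big(|3x|^2+|3x|^p+|2z|^q\big).$$

*Proof.* (i) Let $H(r)=(1+|r|^2)^{p-1}$. Direct differentiation gives $\nabla^2H(r)\preceq4p^2(1+|r|^2)^{p-2}I$.

We have $\omega\ge(1+|r|^2)^{1/2}\ge1$, so the hypothesis implies $|\Delta r|\le1/(3p)$. Every $r'$ on the segment from $r$ to $r+\Delta r$ therefore satisfies
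$$(1+|r'|^2)^{p-2}\le\big(1+\tfrac1{3p}\big)^{2p-4}\omega^{2p-4}\le2\omega^{2p-4}.$$
Thus $|s|^2+H(r)$ exceeds its linearization by at most $|\Delta s|^2+4p^2\omega^{2p-4}|\Delta r|^2$.

Since $q\le2$, the function $\phi=\big((|s|^2+H(r))^{q/2}-1\big)/q$ is concave in the quantity $|s|^2+H(r)$, with derivative $\frac12\omega^{2-p}$. Hence $\phi$ exceeds its own linearization by at most
$$\tfrac12\omega^{2-p}|\Delta s|^2+2p^2\omega^{p-2}|\Delta r|^2,$$
which proves (i).

(ii) Since $\phi$ increases with $|s|$ and $|r|$, we have $2\phi(s,r)\ge\phi(s,0)+\phi(0,r)$. Also $\phi(0,r)\ge|r|^p/p$, so Young's inequality gives $\langle r,2z\rangle-\phi(0,r)\le|2z|^q$.

The norm $t$ of a maximizer of $\langle s,2x\rangle-\phi(s,0)$ satisfies
$$2|x|=t(1+t^2)^{q/2-1}\ge\min\{t,t^{q-1}\}/\sqrt2 .$$
Hence $t\le\max\{|3x|,|3x|^{p-1}\}$, and the maximum is at most $2|x|t\le|3x|^2+|3x|^p$. Add the two estimates and divide by two. ∎

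**Theorem 3.2.** *Let $2\le p<\infty$ and let Assumption 1 hold. For all $x,z$ with $\|A_1x\|_p\le R_1$ and $\|A_2z\|_q\le R_2$, RePD satisfies*
$$\varphi(X^N,z)-\varphi(x,Z^N)\le54\,p\,R_1R_2\,\frac\Gamma N. \tag{3.1}$$
*For any $p\in[1,\infty]$, running RePD with a suitable exponent, and exchanging the players if $p<2$, gives (3.1) with $54p$ replaced by $150\min\{p^*,2+\ln N\}$.*

*Proof.* Substitute $x=\alpha x'$ and $z=\beta z'$, and divide $\varphi$ by $\alpha\beta$. This reduces the algorithm to the case $\alpha=\beta=1$. By (2.1), the rescaled comparison points satisfy
$$\|3A_1x\|_2^2\le N,\qquad\|3A_1x\|_p^p\le N,\qquad\|2A_2z\|_q^q\le N. \tag{3.2}$$
The original product $\alpha\beta$ equals $6R_1R_2\Gamma/N$, so we must bound the rescaled gap by $9p$.

The optimality conditions in step 2 give
$$f(x^k)-f(x)\le\langle\hat z+Wa,\ A_1x-A_1x^k\rangle,\qquad g^*(z^k)-g^*(z)\le\langle\hat x-b,\ A_2z^k-A_2z\rangle .$$
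Add the bilinear terms, and substitute $A_1x^k=\hat x+a$ and $A_2z^k=\hat z+Wb$. We obtain
$$\varphi(x^k,z)-\varphi(x,z^k)\le\langle W(a-b),A_1x-\hat x\rangle+\langle a+b,A_2z-\hat z\rangle-\tfrac12\delta_k^2. \tag{3.3}$$

Let $(\Delta s,\Delta r)$ be the change in step 4. The parallelogram law gives
$$\|\Delta s\|_{W^{-1}}^2+\|\Delta r\|_W^2=\lambda_k^2\delta_k^2 .$$
The definition of $\lambda_k$ gives
$$3p\lambda_k^2\delta_k^2\le\tfrac34,\qquad3p\lambda_k\le\tfrac12,\qquad\tfrac14\lambda_k\delta_k^2=\tfrac32-9p\lambda_k. \tag{3.4}$$
So Lemma 3.1(i) applies in every block, and the change of $\Phi=\sum_i\phi(s_i,r_i)$ obeys
$$\Delta\Phi\le\langle\Delta s,\hat x\rangle+\langle\Delta r,\hat z\rangle+\tfrac14\lambda_k\delta_k^2 .$$
Combining this with (3.3) and (3.4) yields
$$\lambda_k\big(\varphi(x^k,z)-\varphi(x,z^k)\big)\le\langle\Delta s,A_1x\rangle+\langle\Delta r,A_2z\rangle-\Delta\Phi-\tfrac32+9p\lambda_k .$$

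Sum over $k$. The first three terms telescope to $\langle s,A_1x\rangle+\langle r,A_2z\rangle-\Phi$ at the final state. By Lemma 3.1(ii) and (3.2), this is at most $3N/2$. The whole sum is therefore at most $9p\sum_k\lambda_k$, and Jensen's inequality proves (3.1).

If $p>\bar p:=2+\ln N$, run RePD with exponent $\bar p$ and radii $n^{1/\bar p-1/p}R_1$ and $R_2$. The resulting bound is (3.1) with the constant
$$54\bar p\min\{n,N\}^{1/\bar p-1/p}\le54e\bar p\le150\bar p .$$
For $p<2$, apply these results to $(g^*,f,A_2,-A_1)$ in place of $(f,g^*,A_1,A_2)$. ∎

### 3.3. A resisting oracle for arbitrary preconditioners

Our hard problems ask for a point in the intersection of two affine subspaces. The solution is a sum of increments $u_t$, each spread over all blocks. In response to the matrix $M_t$, we find a concentrated vector $h_t$ with the same $M_t$-norm as $u_t$. Then
$$u_t=\tfrac12(u_t+h_t)+\tfrac12(u_t-h_t)$$
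is an $M_t$-orthogonal decomposition. The answer reveals the first half, which has a spike, and conceals the second half, which cancels it.

**Definition 3.3.** A *strategy of size $(\rho_1,\rho_2)$* acts as follows. For $t=1,\dots,N$, it is shown a matrix $M_t\succ0$ and a subspace $F_t\subset\mathbb R^{nd}$ of codimension less than $5N$ that is orthogonal to $v_1,\dots,v_{t-1}$. It returns vectors $u_t,h_t,v_t$ such that
$$u_t,h_t\in F_t,\qquad\|u_t\|_{M_t}=\|h_t\|_{M_t}, \tag{3.5}$$
$$v_t\perp S_{t-1},\qquad\langle v_t,u_t\rangle=0,\qquad\langle v_t,h_t\rangle=2, \tag{3.6}$$
where $S_t=\operatorname{span}\{u_k,h_k:k\le t\}$. At the end, the sums $\bar x=\sum_tu_t$ and $\bar z=\sum_tv_t$ must satisfy $\|\bar x\|_p\le\rho_1$ and $\|\bar z\|_q\le\rho_2$.

Fix a deterministic method. We may assume that it makes exactly $N$ calls to $f$, and we regard its other calls as calls to $g$. Define
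$$\tilde x_t=u_1+\dots+u_{t-1}+\tfrac12(u_t+h_t),\qquad E_t=\operatorname{aff}\{\tilde x_1,\dots,\tilde x_t\},\qquad L_t=\operatorname{span}\{u_1,\dots,u_t\}.$$
If a call $(M,y)$ receives the answer $\pi$, we call $M(y-\pi)$ its *normal*.

At the $t$th call $(M_t,y_t)$ to $f$, let $F_t$ be the set of vectors orthogonal to

- all earlier normals,
- the subspace $M_tS_{t-1}$ and the vector $M_ty_t$,
- the vectors $v_1,\dots,v_{t-1}$.

These are at most $5N-3$ linear conditions. We obtain $u_t,h_t,v_t$ from the strategy and answer with the $M_t$-projection of $y_t$ onto $E_t$. We answer each call to $g$ by projecting onto the current $L_t$ in the requested metric.

**Lemma 3.4.** *Let $w$ be orthogonal to all the normals, and put*
$$E=\operatorname{aff}(E_N\cup\{\bar x+w\}),\qquad L=L_N+\mathbb Rw .$$
*Every answer is correct for $f=\iota_E$ and $g=\iota_L$. The answers to $f$ are also correct for $f=\iota_{E_N}$. Moreover, $\langle\bar z,\cdot\rangle$ equals $1$ on $E_N$ and $0$ on $L_N$.*

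*Proof.* The normal of a projection onto $L_t$ is orthogonal to $L_t$, to all later $u_k$, and to $w$. So the answers to $g$ are correct.

Let $\pi$ be the $t$th answer to $f$, with normal $\zeta$. The direction space of $E$ lies in the span of

- the direction space of $E_t$,
- the vectors $u_k,h_k$ with $k>t$, and $w$,
- the vector $u_t-h_t$.

By construction, $\zeta$ is orthogonal to the first two groups. We have $\pi\in S_{t-1}+c(u_t+h_t)$ for some scalar $c$. The definition of $F_t$ and (3.5) then give
$$\langle\zeta,u_t-h_t\rangle=-c\big(\|u_t\|_{M_t}^2-\|h_t\|_{M_t}^2\big)=0 .$$
Thus $\pi$ is the projection onto $E$. Since $\pi\in E_N\subset E$, it is also the projection onto $E_N$.

Finally, (3.6) and the definition of $F_t$ give $\langle v_k,u_t\rangle=0$ for all $k,t$, and $\langle v_k,h_t\rangle=0$ for $k\ne t$. Since $\langle v_t,h_t\rangle=2$, the last claim follows. ∎

**Proposition 3.5.** *If $nd>4N+2$ and a strategy of size $(\rho_1,\rho_2)$ exists, then $\mathcal E_N\ge1/(\rho_1\rho_2)$. To obtain the same bound for one preset method, the strategy need only handle the multiples of that method's matrices $\bar M_t$.*

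*Proof.* Fix $0<c<1/\rho_1$ and use the strategy $(cu_t,ch_t,v_t/c)$. Then $\|\bar x\|_p<1$ and $\|\bar z\|_q\le\rho_2/c$. Let $(X,Z)$ be the output of the method.

Choose $w\ne0$ orthogonal to the normals, $S_N$, $X$, and $\bar z$, and so small that $\|\bar x+w\|_p\le1$. The problem $(\iota_E,\iota_L)$ of Lemma 3.4 has the saddle point $(\bar x+w,0)$, so it belongs to $\mathcal P$.

The gap is infinite unless $X\in E$ and $Z\in L^\perp$. In that case $\langle X,w\rangle=0$ forces $X\in E_N$. Comparing with $x=\bar x+w\in E\cap L$ and $z=\bar z/\|\bar z\|_q\in L^\perp$ gives
$$\operatorname{Gap}(X,Z)\ge1/\|\bar z\|_q\ge c/\rho_2 .$$
Let $c$ tend to $1/\rho_1$. ∎

### 3.4. Optimality of RePD

We now construct strategies. For large blocks, they give both rows of the table in Section 1.2.

**Theorem 3.6.** *Let $1\le p\le\infty$, $n,N\ge1$, and $d\ge14N$. Then*
$$\frac{n^\theta}{2N}\le\mathcal E_N^{\rm pre}\le\frac{2n^\theta}N,\qquad\qquad\frac\Gamma{2N}\le\mathcal E_N\le150\min\{p^*,2+\ln N\}\,\frac\Gamma N .$$

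*Proof.* Let $p\ge2$. The upper bound on $\mathcal E_N$ is Theorem 3.2. The upper bound on $\mathcal E_N^{\rm pre}$ follows from (1.3) and (2.1) with $M_1=n^{-\theta}I$ and $M_2=n^\theta I$.

For the lower bounds, let $\mu_{t,i}$ be a median eigenvalue of the $i$th diagonal block of $M_t$. Among the vectors supported on block $i$, there are subspaces $G_i^+$ and $G_i^-$, each of dimension at least $d/2\ge7N$, such that
$$\|x\|_{M_t}^2\ge\mu_{t,i}\|x\|_2^2\ \text{ on }G_i^+,\qquad\|x\|_{M_t}^2\le\mu_{t,i}\|x\|_2^2\ \text{ on }G_i^- .$$
Take a block index $j_t$, to be specified below. By counting dimensions, we can choose Euclidean unit vectors
$$e_0\in G_{j_t}^-\cap F_t\cap S_{t-1}^\perp,\qquad e_i\in G_i^+\cap F_t\cap S_{t-1}^\perp\cap e_0^\perp\quad(1\le i\le n).$$
Averaging over signs shows that some $u_t=\sum_{i=1}^n\pm e_i$ has $\|u_t\|_{M_t}^2\ge\sum_i\mu_{t,i}$. Put
$$c_t=\frac{\|u_t\|_{M_t}}{\|e_0\|_{M_t}},\qquad h_t=c_te_0,\qquad v_t=\frac{2e_0}{c_t}.$$
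Then (3.5) and (3.6) hold.

Within each block, the $u_t$ are orthonormal. The $v_t$ are mutually orthogonal because $e_0\in F_t$. Hence
$$\|\bar x\|_p=n^{1/p}\sqrt N,\qquad\|\bar z\|_2^2\le4\sum_{t=1}^N\frac{\mu_{t,j_t}}{\sum_i\mu_{t,i}}. \tag{3.7}$$

Against a general method, let $j_t$ minimize $\mu_{t,j}$. The sum in (3.7) is then at most $N/n$, and $\bar z$ has at most $\min\{n,N\}$ nonzero blocks. By (2.1), we may take
$$\rho_1\rho_2=2Nn^{-\theta}\min\{n,N\}^\theta=2N/\Gamma .$$

Against a preset method, the ratios in (3.7) are known in advance. By averaging over $j$, a single index $j_t\equiv j$ makes their sum at most $N/n$. Now $\bar z$ has one nonzero block, so we may take $\rho_1\rho_2=2Nn^{-\theta}$.

Proposition 3.5 completes the proof. ∎

When the blocks are small, a vector supported on one block cannot satisfy all the required linear conditions. We can correct it on a small common set of coordinates, at a logarithmic cost.

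**Theorem 3.7.** *Let $1\le p\le\infty$, $n\ge2$, $\ell=\log_2n$, and $20N\ell\le n$. For every $d\ge1$,*
$$\mathcal E_N\ge\frac1{18\sqrt{\min\{p^*,\ell\}}}\cdot\frac1N\Big(\frac n{N\ell}\Big)^\theta .$$
*For $p\ge2$, there is a strategy for which $1/(\rho_1\rho_2)$ is at least this quantity.*

*Proof.* This is proved in Appendix A. ∎

We turn to randomized methods. Call a method *$K$-bounded* if all its calls satisfy $K^{-1}I\preceq M\preceq KI$ and $\|y\|_2\le K$. By induction from the first inequality in (3.4), RePD is $K$-bounded for some $K$ that does not depend on $d$, $f$, or $g$.

**Theorem 3.8.** *Fix $p,n,N,K$. For all sufficiently large $d$, every randomized $K$-bounded $N$-step method has expected gap at least $\Gamma/(200N)$ on some problem in $\mathcal P$.*

*Proof.* This is proved in Appendix B. ∎

## 4. Applications

### 4.1. Regression by weighted least squares

Let $d=1$. Consider
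$$\operatorname{OPT}(E)=\min_{x\in E}\|x\|_p,$$
where $E\subset\mathbb R^n$ is an affine subspace with $0\notin E$. A *black-box* algorithm accesses $E$ only through weighted least-squares solves, that is, $M$-projections onto $E$. It may choose any $M\succ0$ and may compute without limit between solves.

**Corollary 4.1.** *Fix $p\in[1,\infty]$ and $C\ge1$. A deterministic black-box algorithm that always returns a number in $[\operatorname{OPT},C\operatorname{OPT}]$ needs*
$$\Omega\Big(\big(n^\theta/\log n\big)^{1/(1+\theta)}\Big)$$
*solves in the worst case. For $p\in\{1,\infty\}$, this is $\Omega(n^{1/3}/\log^{2/3}n)$.*

*Proof.* Let $p\ge2$, and suppose $N$ solves suffice. We may assume $20N\ell\le n$. Use the strategy of Theorem 3.7 in Lemma 3.4 with $w=0$.

We first check that $0\notin E$. Suppose $0=\sum_tc_t\tilde x_t+c\bar x$ with $\sum_tc_t+c=1$. Pairing with $v_t$ gives $c_t=0$ for every $t$, so $\bar x=0$. This contradicts $\langle M_Nu_N,\bar x\rangle=\|u_N\|_{M_N}^2>0$.

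The algorithm returns the same number on $E_N$ and on $E$. Therefore
$$1/\rho_2\le\operatorname{OPT}(E_N)\le C\operatorname{OPT}(E)\le C\rho_1 .$$
Since $\rho_1\rho_2\le18\ell N^{1+\theta}n^{-\theta}$, the claim follows.

For $p<2$, we reduce from the $\ell_q$ problem. Given $E$, let
$$E^\sharp=\{z:\langle z,x\rangle=1\text{ for all }x\in E\}.$$
By the Hahn–Banach theorem, $\min_{E^\sharp}\|z\|_p=1/\min_E\|x\|_q$. Let $\pi_0$ and $\pi_1$ be the $M^{-1}$-projections of $0$ and $My$ onto $E$. Put
$$z=y-M^{-1}(\pi_1-c\pi_0),$$
with $c$ chosen so that $\langle z,\pi_0\rangle=1$. Then $z\in E^\sharp$ and $M(y-z)\in\operatorname{span}E$, so $z$ is the $M$-projection of $y$ onto $E^\sharp$. Thus two solves on $E$ simulate one solve on $E^\sharp$. ∎

For finite $p$, the exponent $\theta/(1+\theta)$ equals $|p-2|/(2p+|p-2|)$. It matches [1], and it matches [2, 4, 9] at the endpoints.

The hard subspaces have dimension at most $N$. Randomized methods based on Lewis weights exploit low dimension [10], so these instances do not give a randomized lower bound.

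### 4.2. Earth mover's distance

One of the applications in [12] is to minimize $\|x\|_1$ subject to $\operatorname{div}x=b$ on a grid of $n$ cells. Here $d=2$. Denote the optimal value by $\operatorname{EMD}(b)$.

Take $A_1=I$, $A_2=\operatorname{div}^T$, $p=1$, $R_1\ge\operatorname{EMD}(b)$, and $R_2=1$. The two subproblems of RePD are a blockwise shrinkage and a weighted Laplacian system. In Theorem 3.2, let $x$ be an optimal flux and maximize over $z$. For $N\le n$, we obtain
$$0\le\|X^N\|_1+\operatorname{EMD}(b-\operatorname{div}X^N)-\operatorname{EMD}(b)\le150(2+\ln N)\frac{R_1\sqrt n}{N^{3/2}} .$$
With the same information, (1.3) gives $2R_1\sqrt n/N$ for ADMM. Comparable counts were known for specialized regression algorithms [2, 9]. The guarantee of Theorem 3.2 continues to hold when arbitrary convex terms or constraints are added to either function.

## 5. Conclusion

We have found the optimal rate of matrix-preconditioned primal-dual methods in every $\ell_p$ geometry, up to a constant for fixed $1<p<\infty$ and up to a logarithm at the endpoints. Choosing the matrices from the iterates replaces the number of blocks $n$ by $\max\{1,n/N\}$. One weight per block achieves this, and dense matrices achieve no more in the worst case.

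Our results leave three questions open.

(a) Does Corollary 4.1 hold for randomized algorithms? Theorem 3.8 needs large blocks and uses polyhedra rather than affine subspaces.

(b) What is the optimal rate for an arbitrary norm?

(c) RePD needs $N$, $R_1$, and $R_2$ in advance, and it solves its subproblems exactly. Can one remove these requirements and bound the total work with the cheap inner loops of [12]?

## Appendix A. Proof of Theorem 3.7: a strategy for scalar blocks

Let $p\ge2$. We use only the first coordinate of each block, so we may work in $\mathbb R^n$, with standard basis $\mathbf e_1,\dots,\mathbf e_n$.

Say that a set $I\subset\{1,\dots,n\}$ *dominates* a subspace $S$ if $|x_j|\le\|x_I\|_2$ for all $x\in S$ and all $j$. In that case, by the Hahn–Banach theorem, each $j$ has a vector $c^j$ with
$$\operatorname{supp}c^j\subset I,\qquad\|c^j\|_2\le1,\qquad\mathbf e_j-c^j\perp S. \tag{A.1}$$
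The next lemma uses a determinant potential of the kind used in online row sampling [5].

**Lemma A.1.** *Suppose $S$ grows from $\{0\}$ one dimension at a time. A dominating set $I$ can be maintained online with at most $(1+\ell)\dim S$ insertions and no deletions. This bound is unaffected if other indices are also inserted along the way.*

*Proof.* Let the columns of $B$ be a basis of $S$. Write $b_j^T$ for the rows of $B$, and put
$$G=\sum_{i\in I}b_ib_i^T,\qquad \Delta=\frac{\det G}{\det(B^TB)}\le1 .$$
The ratio $\Delta$ is independent of the basis and initially equals $1$. It does not decrease when $I$ grows, and the steps below keep it positive.

If domination fails at $j$, then $j\notin I$ and $b_j^TG^{-1}b_j>1$. We insert $j$, which multiplies $\Delta$ by $1+b_j^TG^{-1}b_j>2$.

When $S$ gains a dimension, subtract a least-squares fit from the new basis vector $x$, so that $\sum_{i\in I}x_ib_i=0$. Insert an index $j$ maximizing $|x_j|$. The denominator of $\Delta$ is multiplied by at most $\|x\|_2^2\le nx_j^2$.

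The new numerator is at least $x_j^2\det G$. Indeed, if $j$ was already in $I$, it equals $\|x_I\|_2^2\det G$. Otherwise the new Gram matrix dominates
$$\begin{pmatrix}G&0\\0&0\end{pmatrix}+\begin{pmatrix}b_j\\x_j\end{pmatrix}\begin{pmatrix}b_j\\x_j\end{pmatrix}^T,$$
whose determinant is $x_j^2\det G$.

Each new dimension therefore costs at most one insertion and divides $\Delta$ by at most $n$. Since $\Delta\le1$, there are at most $\ell\dim S$ doublings. ∎

We now define the strategy. It maintains a set $I$ that dominates $S_{t-1}$, and it inserts one further index at each step. Hence, throughout,
$$|I|\le2N(1+\ell)+N\le5N\ell .$$
Put $\nu=\sqrt{n/2}$, $\bar p=\min\{p,\ell\}\ge2$, and $\gamma=\sqrt{\bar p/N}$.

**The concentrated vectors.** At step $t$, let $F=\{x\in F_t:x_I=0\}$ and
$$\sigma=\max\{x_i:\ x\in F,\ \|x\|_{M_t}=1,\ 1\le i\le n\}>0 .$$
Let the maximum be attained by the vector $h$ at the index $j$. Then $j\notin I$. With $c^j$ from (A.1), set
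$$h_t=\pm\frac\nu\sigma h,\qquad v_t=\pm\frac2\nu(\mathbf e_j-c^j).$$
Choose the common sign so that $\langle v_t,v_1+\dots+v_{t-1}\rangle\le0$. We have $\langle v_t,h_t\rangle=2$ and $\|v_t\|_2^2\le16/n$.

**The spread vector.** The subspace $F'=\{x\in F:x_j=0\}$ has dimension $k\ge n-10N\ell\ge n/2$. Let $u$ be uniformly distributed on the sphere of radius $\nu/\sigma$ in $(F',\|\cdot\|_{M_t})$. Every point of this sphere is a valid $u_t$ in (3.5) and (3.6).

A uniform unit vector $\xi\in\mathbb R^k$ satisfies $\mathbb Ee^{\langle a,\xi\rangle}\le e^{|a|^2/(2k)}$. Each coordinate functional has norm at most $\sigma$ on $(F',\|\cdot\|_{M_t})$. Therefore
$$\mathbb Ee^{\pm\gamma u_i}\le e^{\gamma^2\nu^2/(2k)}\le e^{\gamma^2/2}.$$
Writing $x=u_1+\dots+u_{t-1}$, we can thus choose $u_t$ on the sphere with
$$\sum_i\cosh\big(\gamma(x+u_t)_i\big)\le e^{\gamma^2/2}\sum_i\cosh(\gamma x_i).$$
Finally, insert $j$ into $I$, and use Lemma A.1 to dominate $S_t$.

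**The size of the strategy.** At the end, $\sum_i\cosh(\gamma\bar x_i)\le ne^{\bar p/2}$. Since $|y|^{\bar p}\le2(\bar p/(e\gamma))^{\bar p}\cosh(\gamma y)$ for all real $y$,
$$\|\bar x\|_p\le\|\bar x\|_{\bar p}\le(2n)^{1/\bar p}\sqrt{\bar pN/e}\le2n^{1/p}\sqrt{\bar pN}=:\rho_1 .$$
The vector $\bar z$ is supported on $I$, and our choice of signs gives $\|\bar z\|_2^2\le16N/n$. By (2.1),
$$\|\bar z\|_q\le4(5N\ell)^\theta\sqrt{N/n}=:\rho_2 .$$
Since $8\sqrt5<18$, we get $\rho_1\rho_2\le18\sqrt{\bar p}\,N(N\ell/n)^\theta$. Proposition 3.5 completes the proof. ∎

## Appendix B. Proof of Theorem 3.8: randomized methods

Let $p\ge2$. We construct one distribution of problems that is hard for every deterministic $K$-bounded method. Averaging over the method's randomness then proves the theorem.

Below, $o(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$, uniformly over such methods. "Bounded" means bounded in terms of $p,n,N,K$ with probability tending to one. We use two standard facts about a uniform unit vector $u\in\mathbb R^d$:
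$$\mathbb E\langle u,y\rangle^2=\frac{|y|^2}d,\qquad\mathbb E\Big(\langle u,Hu\rangle-\frac{\operatorname{tr}H}d\Big)^2\le\frac{2\|H\|^2}d\quad(H=H^T). \tag{B.1}$$

**The problem.** Put $T=4N$, $\nu=\sqrt{n/2}$, and $\eta=1/(6T)$. Independently for each *level* $t\ge1$, draw a uniform block index $j_t$. Then draw independent uniform unit vectors: $v_t$ in block $j_t$, and $u_{t,i}$ in block $i$ for every $i$. Define
$$U_t(x)=\frac1n\sum_i\langle u_{t,i},x\rangle,\qquad V_t(x)=\frac{\langle v_t,x\rangle}\nu,\qquad U_0\equiv1,\quad V_0\equiv0,$$
and the polyhedra
$$P_t=\{x:\ \langle u_{k,i},x\rangle+V_k(x)\ge U_{k-1}(x)-V_{k-1}(x)-\eta\ \text{ for }1\le k\le t\text{ and all }i\},$$
$$Q_t=\{x:\ V_k(x)\le\eta\ \text{ for }1\le k\le t\}.$$
Let $f=\iota_{P_T}$ and $g=\iota_{Q_T}$.

By (B.1), the vectors of levels $1,\dots,T$ have Gram matrix $I+o(1)$. So, with probability tending to one, the point $\bar x=\sum_{t\le T}\sum_iu_{t,i}$ lies in $P_T\cap Q_T$ and satisfies
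$$\|\bar x\|_p\le\rho_1:=1.01\,n^{1/p}\sqrt T .$$
On this event, $(\bar x,0)$ is a saddle point, and dividing both sets by $\rho_1$ gives a problem in $\mathcal P$. The rescaling divides the gap by $\rho_1$ and only changes the bound on the centers. We work with the unscaled sets.

**A simulated run.** Keep a current level $t_0$, initially $0$. Answer a call to $g$ by projecting onto $Q_{t_0}$.

For a call $(M,y)$ to $f$, let $\tau_i\in[1/K,K]$ be the trace of the $i$th diagonal block of $M^{-1}$, divided by $d$. Call an index $j$ *cheap* if
$$\frac1{\tau_j}\le\frac2n\sum_i\frac1{\tau_i}.$$
Advance to the first level $t>t_0$ whose index $j_t$ is cheap, and answer by projecting onto $P_t$. Abort if $t\ge T$.

At least half of the indices are cheap, so each advance has conditional mean at most $2$. By Markov's inequality, the run aborts with probability at most $2N/T=1/2$. At all times, the levels above the current one are independent of the run so far.

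**The simulated answers are correct.** All answers $\pi$ are bounded, because $\bar x\in P_t$ and $0\in Q_t$. By (B.1), their inner products with the vectors of higher levels are $o(1)$. In particular, with probability tending to one, every answer to $g$ lies in $Q_T$ and is therefore the projection onto $Q_T$.

Consider an answer $\pi$ to $f$ at level $t$. Let $\mu_i\ge0$ be the multiplier of constraint $(t,i)$. By the optimality conditions, $M(\pi-y)$ is a linear combination of the vectors of levels at most $t$. The coefficient of $u_{t,i}$ is $\mu_i$, and that of $v_t$ is $\sum_i\mu_i/\nu$. All coefficients are bounded, since $M(\pi-y)$ is bounded and the vectors are nearly orthonormal.

Condition on the levels up to $t_0$ and on all block indices. This fixes $M$, $y$, and $t$. Applying (B.1) to $\pi=y+M^{-1}\big(M(\pi-y)\big)$ gives
$$\langle u_{t,i},\pi\rangle=\tau_i\mu_i+o(1),\qquad V_t(\pi)=\frac{2\tau_{j_t}}n\sum_i\mu_i+o(1).$$
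If $\mu_i>0$, constraint $(t,i)$ is tight, so $\langle u_{t,i},\pi\rangle\le\langle u_{t,i'},\pi\rangle$ for all $i'$. It follows that $\tau_i\mu_i\le\tau_{i'}\mu_{i'}+o(1)$ for all $i,i'$, the case $\mu_i=0$ being trivial. Thus $\tau_i\mu_i=\gamma+o(1)$ for a common $\gamma\ge0$. Since $j_t$ is cheap,
$$U_t(\pi)-V_t(\pi)=\gamma\Big(1-\frac{2\tau_{j_t}}n\sum_i\frac1{\tau_i}\Big)+o(1)\le o(1).$$
Every constraint of a level above $t$ therefore holds with slack at least $\eta-o(1)$. With probability tending to one, $\pi$ is also the projection onto $P_T$.

**The gap.** If the simulated run does not abort, its output $(X,Z)$ is independent of level $T$. By symmetry, $U_T(X)+V_T(X)\le0$ with conditional probability at least $1/2$. Hence this inequality holds for the true output with probability at least $1/4-o(1)$.

Suppose it holds. If $X\notin P_T$, the gap is infinite. Otherwise, average the constraints over $i$ and sum them over the levels to obtain
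$$2\sum_{t<T}V_t(X)\ge1-T\eta=\tfrac56 .$$
For $\bar z=\sum_{t<T}v_t$, the definition of $Q_T$ gives $g^*(\bar z)\le T\eta\nu=\nu/6$. Therefore
$$\langle X,\bar z\rangle-g^*(\bar z)\ge\nu/4 .$$
Also $\varphi(\bar x,Z)\le0$, because $\bar x\in P_T\cap Q_T$. By (2.1),
$$\|\bar z\|_q\le(2+o(1))\min\{n,N\}^\theta\sqrt T .$$
Comparing with $(\bar x,\bar z/\|\bar z\|_q)$ and rescaling, we get
$$\operatorname{Gap}\ge\frac\nu{4\rho_1\|\bar z\|_q}\ge(1-o(1))\frac{\Gamma}{46N}$$
with probability at least $1/4-o(1)$. The gap is nonnegative on $\mathcal P$, and $4\cdot46<200$. This proves the theorem. ∎
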